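# MARGIN INFLATION: HOW RARE CONFLICTS DELAY SHORTCUT ESCAPE UNDER ADAM IN THE TWO-ROUTE MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the two-route model of shortcut learning, gradient flow escapes the shortcut in time $\tilde O(1/q)$, where $q$ is the frequency of conflicting examples. Does this rate carry over to Adam? We show that it can fail by a polynomial factor, and we find the exact replacement. Consider routes of equal depth $L$ with equal initial weights. Train them by single-example Adam with fixed hyperparameters, $\beta_1<\sqrt{\beta_2}$, no weight decay and zero stabilizer. Under independent sampling, escape begins after $(C+o(1))\,q^{-1-1/L}\log^{1/L}(1/q)$ steps as $q\to0$, with $C$ explicit. The delay is set by the longest recurring gap between conflicts, so sampling orders with the same frequency have different escape times. For small learning rates, a fixed positive stabilizer $\delta$ restores the $\tilde O(1/q)$ rate. A second result holds at fixed conflict frequency, for routes that are active with small probability $\pi$. With a small learning rate and a shortcut above a sharp strength threshold, Adam needs order $\pi^{-1}\min\{1/\pi,\log(1/\delta)\}^{1/L}$ steps. At depth one or two, SGD needs $O(1/\pi)$.

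## 1 INTRODUCTION

A model that has adopted a shortcut can only be corrected by examples on which the shortcut is wrong. When these are rare, correction is slow, and the natural guess is that the delay is roughly the waiting time for a modest number of them.

The paper *Shortcut Lock-In* (Anonymous, 2026) supports this guess in a model with one shortcut route and one core route. Under gradient flow the core route always wins eventually. At depth two and small initialization, the delay scales as $1/q$ in the conflict frequency $q$. The same paper writes a general delay as $q^{-(1-\alpha)}$, calls $\alpha$ the transport exponent, and leaves its possible values open. It also notes that carrying its analysis over to discrete AdamW updates needs further assumptions.

One might expect adaptivity to help. Adam and sign descent are reported to learn rare classes and minority groups faster than gradient descent (Kunstner et al., 2024; Lezane et al., 2026). The supporting theory largely uses full-batch gradients, in which the minority appears at every step. We ask what happens when *most batches contain no conflict at all*.

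We find that Adam uses the quiet periods to enlarge its margin, and the shortcut shares in that growth. Each conflict moves the weights a bounded distance. Rarer conflicts therefore cost twice: each takes longer to arrive, and more of them are needed.

We make three contributions.

1. **We determine Adam's escape time to leading order.** For equal depths, equal initial weights, fixed hyperparameters and zero stabilizer, single-example Adam has transport exponent $-1/L$. Gradient flow escapes in time $\tilde O(1/q)$, as does small-step SGD at depth one or two (Sections 2–3).
2. **We show that conflict frequency does not determine that time.** Under the same assumptions, the longest recurring gap fixes the number of conflict batches needed. This gives different laws for cyclic, reshuffled and independent sampling (Section 3).
3. **We locate the limits of the slowdown.** At small learning rates a fixed stabilizer caps it. For rarely active routes it also occurs at constant $q$, above a sharp threshold in shortcut strength (Section 4).

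## 2 Gradient Descent Escapes after Few Conflicts

### 2.1 The Two-Route Model with Sampled Conflicts

We use the model of Anonymous (2026, Section 3.2) with both routes of depth $L\ge1$. The shortcut margin $U$ is $\kappa>1$ times a product of $L$ weights, and the core margin $V$ is a product of $L$ other weights. An aligned example has margin $m=V+U$, and a conflicting example has margin $V-U$. The loss is $\log(1+e^{-\text{margin}})$. Conflicts have frequency $q=1-\rho<1/2$.

Weights within a route start equal and stay equal by symmetry, so $U=\kappa u^L$ and $V=v^L$. Let $p_t$ be the fraction of conflicts in batch $t$. We call the step *clean* if $p_t=0$ and a *conflict step* otherwise. With $\sigma$ the logistic function, the negative gradients for one weight in each route are

$$
\begin{aligned}
g^u_t&=\kappa u_t^{L-1}\big[(1-p_t)\sigma(-m_t)-p_t\sigma(U_t-V_t)\big],\\
g^v_t&=v_t^{L-1}\big[(1-p_t)\sigma(-m_t)+p_t\sigma(U_t-V_t)\big].
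\end{aligned}\tag{1}
$$

SGD adds $\eta g_t$ to each weight. Adam (Kingma & Ba, 2015) starts from $\mu_0=\nu_0=0$ and updates each $w\in\{u,v\}$ by

$$
\begin{gathered}
\mu_t=\beta_1\mu_{t-1}+(1-\beta_1)g_t,\qquad \nu_t=\beta_2\nu_{t-1}+(1-\beta_2)g_t^2,\\
w_{t+1}=w_t+\eta\,\frac{\mu_t/(1-\beta_1^t)}{\sqrt{\nu_t/(1-\beta_2^t)}+\delta}.
\end{gathered}\tag{2}
$$

Here $\delta\ge0$ is the *stabilizer*, and $0/0=0$. Throughout, $0\le\beta_1<\sqrt{\beta_2}<1$ and there is no weight decay. The quantities $L,\kappa,\eta,\beta_1,\beta_2$ and the initial weights $u_1,v_1>0$ are fixed.

Training starts under shortcut control, $U_1>V_1$. We measure the escape onset

$$T=\min\{t:V_t\ge U_t\}.$$

A lower bound on $T$ also applies to any stricter notion of escape.

### 2.2 Logarithmically Many Conflicts Suffice

Under gradient flow the shortcut margin never exceeds about $\log(1/q)$, and the core route has only this much to make up. As $q\to0$,

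$$T=O\big(q^{-1}\log^{1/L}(1/q)\big).\tag{3}$$

The same bound holds with high probability for single-example SGD when $L\le2$ and $\eta\kappa<1$ (Proposition 1). These elementary bounds are our baseline.

## 3 The Longest Gap Sets Recovery Time under Adam

### 3.1 Quiet Periods Inflate the Margin

Three constants describe the outcome:

$$
\gamma=\tfrac12\log\tfrac1{\beta_2},\qquad
k=\frac{\eta(1-\beta_1)}{(1-\beta_1/\sqrt{\beta_2})\sqrt{1-\beta_2}},\qquad
A=\frac{\kappa^{1/L}-1}{2k}\Big(\frac{\gamma}{2\kappa}\Big)^{1/L}.\tag{4}
$$

This subsection gives the intuition for $\delta=0$, and Appendix B.2 gives the proof.

After a conflict, Adam's denominator decays like $e^{-\gamma t}$. Aligned gradients have size about $e^{-m}$, so they start to move the weights again after about $m/\gamma$ steps. If the longest gaps between conflicts have length $G$ and recur often, they hold the aligned margin near

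$$\kappa u^L+v^L=\gamma G.$$

These clean steps raise $u$ and $v$ by nearly equal amounts. An isolated conflict lowers $u$ by $k$ and raises $v$ by $k$, however large the error is. After $n$ conflicts, therefore, $v-u\approx2kn$. Combining the two relations with $U=V$ gives $n\approx AG^{1/L}$.

### 3.2 An Exact Escape Law

Assume $\delta=0$ and $u_1=v_1$. Theorem 1 shows that escape begins after

$$(1+o(1))\,A\,G^{1/L}\ \text{ conflict steps}\tag{5}$$

for every deterministic schedule that meets four regularity conditions. Standard sampling schemes meet them, which gives Table 1.

**Table 1: The same conflict frequency gives different escape times.** Entries are leading terms as $q\to0$, in probability, for $\delta=0$ and $u_1=v_1$. The first two rows use batch size one and a dataset of $1/q$ examples containing one conflict. The last row allows any batch size $B\le q^{-\theta}$ with fixed $\theta<1$.

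| Sampling | Gap scale $G$ | Escape onset $T$ |
|---|---|---|
| Cyclic, conflict last | $1/q$ | $A\,q^{-1-1/L}$ |
| Random reshuffling | $2/q$ | $2^{1/L}A\,q^{-1-1/L}$ |
| Independent | $\dfrac{\log(1/(qB))}{LqB}$ | $\dfrac{A}{qB}\Big(\dfrac{\log(1/(qB))}{LqB}\Big)^{1/L}$ |

Write $T=q^{-(1-\alpha)+o(1)}$. Single-example Adam then has $\alpha=-1/L$. At depth two it needs $q^{-3/2+o(1)}$ steps, while SGD needs at most $q^{-1+o(1)}$. Batches of size $B\approx q^{-\theta}$ give $\alpha=1-(1-\theta)(1+1/L)$, so every exponent in $[-1/L,1)$ occurs. For each $\theta<1$, Adam still consumes polynomially more examples than the baseline (3).

Anonymous (2026, Corollary 1) derives its exponent by assuming that the decision gap to be closed is bounded. Here the optimizer itself enlarges that gap. After a vanishing fraction of the required conflicts, $U-V$ has grown to $(1+o(1))\frac{\kappa-1}{\kappa+1}\gamma G$.

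> **Insight 1. Rarity raises the amount of evidence needed**
>
> In the equally initialized two-route model with zero stabilizer, Adam needs a number of conflicts that grows polynomially with the gaps between them. No fixed choice of $\eta$ and $\beta_1<\sqrt{\beta_2}<1$ changes the exponent.

## 4 Scope of the Slowdown

### 4.1 A Fixed Stabilizer Caps Inflation

Once aligned gradients fall well below $\delta$, Adam no longer amplifies them. For fixed $\delta\in(0,1]$ and a small learning rate, single-example Adam satisfies (3) again (Proposition 1). The limits $q\to0$ and $\delta\to0$ thus give different exponents depending on their order.

### 4.2 Rare Groups Are Delayed at Constant Conflict Frequency

Long gaps can also arise because the routes themselves are seldom used, as with weights attached to one token or one question group. Suppose each step draws one example, which belongs to the group with probability $\pi$. Given such a *visit*, the example conflicts with a fixed probability $q\in(0,1/2)$. On other steps the group's gradient is zero and update (2) still runs. Put

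$$K=\min\{1/\pi,\ \log(1/\delta)\},\qquad \log(1/0)=\infty.$$

For a small fixed learning rate and $K\to\infty$, Theorem 2 gives

$$
T\asymp K^{1/L}/\pi\ \ \text{ if }\kappa(2\rho-1)^L>1,\qquad
T=O(1/\pi)\ \ \text{ if }\kappa(2\rho-1)^L<1.\tag{6}
$$

The probability of the first estimate can be made arbitrarily close to one by decreasing $\eta$. The second holds in probability. This result allows $u_1\ne v_1$. For $L\le2$ and $\eta\kappa<1$, SGD needs $O(1/\pi)$ steps on both sides of the threshold.

> **Insight 2. Sparse use can replace extreme reliability**
>
> Take a small learning rate, zero stabilizer and a shortcut above the threshold. A group of probability $\pi$ then needs order $\pi^{-1/L}$ of its own examples to escape under Adam, even at a constant conflict rate.

## 5 Discussion and Conclusion

The $1/q$ recovery rate of the two-route model cannot be extended to Adam with zero stabilizer. A timing law for that optimizer must account for how conflicts are spaced as well as how often they occur.

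**Limitations and future work.** Our results are asymptotic, use exact arithmetic, and concern the onset of escape rather than its retention. Theorem 1 uses equal initial weights, and we do not claim its conclusion without them. The effect needs gaps much longer than $1/\gamma$, which is about 2,000 steps at $\beta_2=0.999$. At $\delta=10^{-8}$, the parameter $K$ is at most about 18. We do not claim to explain the architecture differences measured by Anonymous (2026). Weight decay, unequal depths and learning-rate schedules remain open.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It reports no experiments or numerical checks.

## A Technical Details

### A.1 Related Work

**Shortcut dynamics and imbalance.** The model and the transport exponent come from Anonymous (2026). Its timing formula takes the initialization to zero at fixed $q$, whereas we fix the initialization and take $q\to0$. LaBonte & Muthukumar (2026) prove shortcut-first learning for SGD on XOR data. Lezane et al. (2026) bound the time to leave a majority-dominated region and find milder dependence on imbalance for sign descent than for gradient descent. Their idealization omits minibatching. Our results show that sampling can reverse this comparison for Adam.

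**Rare gradients under Adam.** The idea that Adam forgets, and so underweights, rare informative gradients is due to Reddi et al. (2018). They use it to construct nonconvergent examples, and Heilman & Mohanty (2026) give further ones. Kar (2026) shows that second-moment decay between occurrences biases the predicted probabilities of rare tokens. Kim (2026) shows that the memory of a rare large gradient can suppress later progress. These are the closest mechanisms to ours. Our problem is separable, every example pushes the core weights the right way, and Adam does escape. The new elements are the link between the longest gap and the margin, and the resulting sharp escape times.

**Adam on separable data.** Zhang et al. (2024) characterize the limiting direction of full-batch Adam, and Baek et al. (2026) show that per-sample Adam can have a different one. Both omit the stabilizer, as Theorem 1 does. Fan & Szepesvári (2026) study the crossover caused by the stabilizer. Bai et al. (2026) and Gronich & Vardi (2026) study regimes in which old gradients dominate the second moment. Step 2 of our main proof adapts the logarithmic potential familiar from AdaGrad and Adam analyses (Défossez et al., 2022). We know of no earlier exact escape law of the form (5).

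### A.2 The Displacement Caused by One Gradient

Put $b=\beta_1/\sqrt{\beta_2}<1$ and $\chi_i=\sqrt{1-\beta_2^i}/(1-\beta_1^i)$. Then $\sqrt{1-\beta_2}\le\chi_i\le1/(1-\beta_1)$ and $\chi_i\to1$. For either coordinate, update $i$ equals $\sum_{j\le i}I_{j,i}$, where

$$
I_{j,i}=\frac{\eta\chi_i(1-\beta_1)\beta_1^{i-j}g_j}{\sqrt{\nu_i}+\delta\sqrt{1-\beta_2^i}}.
$$

Since $\nu_i\ge\beta_2^{i-j}\nu_j$,

$$
|I_{j,i}|\le k\chi_i(1-b)b^{i-j}\omega_j,\qquad
\omega_j=\frac{\sqrt{1-\beta_2}\,|g_j|}{\sqrt{\nu_j}+\delta\sqrt{1-\beta_2}}\le1.\tag{7}
$$

This has three consequences:

- Every update is at most $k/(1-\beta_1)$ in size.
- Gradient $j$ causes total displacement at most $k\omega_j\sup_{i\ge j}\chi_i$.
- All gradients up to time $s$ together cause $O(1)$ displacement from time $s$ onward.

Suppose that $j,J\to\infty$ and that, for $j\le i\le j+J$, the denominator of $I_{j,i}$ is $(1+o(1))\sqrt{1-\beta_2}\,\beta_2^{(i-j)/2}|g_j|$. We then call $g_j$ *dominant*. Summing the geometric series shows that it causes displacement $(1+o(1))k$ during these steps, in the direction of its sign.

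Since $g^v_t\ge0$, the weight $v$ never decreases. Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the fixed parameters.

## B Proofs

### B.1 Baseline Escape Times

We will use the small-step condition

$$k/(1-\beta_1)<v_1\kappa^{-1/L}.\tag{8}$$

If $u>0$ and $U>V$, then $u>v_1\kappa^{-1/L}$. Under (8), Adam therefore keeps $u$ positive through time $T$.

**Proposition 1** (Baselines). *As $q\to0$, bound (3) holds for gradient flow. With independent single examples, it holds with probability tending to one for (i) SGD with $L\le2$ and $\eta\kappa<1$, and (ii) Adam with fixed $\delta\in(0,1]$ under (8).*

*Proof.* For gradient flow with $1/2<\rho<1$ and positive initialization, Anonymous (2026, Proposition 2) shows $U(t)\le\max\{U(0),\log(\rho/q)\}$. Before escape, $\dot v\ge v_1^{L-1}q/2$. Together these give (3).

In cases (i) and (ii), $u>0$ before $T$, and each conflict before $T$ raises $v$ by at least a constant $c_0$. For SGD we may take $c_0=\eta v_1^{L-1}/2$. For Adam, $g^v_t\ge v_t^{L-1}/2$ and every earlier $g_j^v$ is at most $v_t^{L-1}$. So we may take

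$$c_0=\frac{\eta(1-\beta_1)}{2(1+v_1^{1-L})}\qquad\text{for all }\delta\in[0,1].\tag{9}$$

Consider the first $n\ge2$ examples, before $T$. Conflict gradients only push $u$ down. An aligned example seen when $U\ge2\log n$ has $g^u\le\kappa u^{L-1}e^{-U}\le C/n$. It displaces $u$ by at most $C/n$ in total, by (7) and $\delta>0$ in case (ii). Aligned SGD steps and all Adam steps are bounded. Counting from the last time that $U<2\log n$, or from the start, we get $u\le C\log^{1/L}n$.

Escape has thus occurred once the first $n$ examples contain $C\log^{1/L}n$ conflicts. This happens with probability tending to one for $n=C'q^{-1}\log^{1/L}(1/q)$ with $C'$ large. □

### B.2 The Gap Law

Let $\tau_1<\tau_2<\cdots$ be the conflict steps, with $\tau_0=0$. Write $d_n=\tau_n-\tau_{n-1}$ for the gaps and $n(t)=\#\{n\ge1:\tau_n\le t\}$. For a large parameter $G$, set

$$
\Lambda=\log G,\quad \xi=\Lambda^{-1/4},\quad M=\gamma G,\quad N=AG^{1/L},\quad W=\lceil Ne^{-\sqrt\Lambda}\rceil.
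$$

Note that $M\asymp N^L$. A schedule has *gap scale* $G$ if its first $\lceil2N\rceil$ gaps and conflict batches satisfy the following conditions.

- **(G1)** Every gap is at most $(1+\xi)G$, and $d_1\ge G/\Lambda^2$.
- **(G2)** Any $W$ consecutive gaps include at least $\Lambda$ of length at least $(1-\xi)G$.
- **(G3)** At most $\xi N$ gaps are shorter than $\Lambda^2$.
- **(G4)** Every conflict batch has $p_t\ge G^{-C_0}$, for a fixed constant $C_0$.

**Theorem 1** (Gap law). *Run Adam with $\delta=0$ and $u_1=v_1$ on a schedule with gap scale $G$. As $G\to\infty$, uniformly over such schedules,*

$$n(T)=(1+o(1))AG^{1/L}.$$

*Moreover, $U_t+V_t=(1+o(1))\gamma G$ for $\tau_W\le t\le T$, and $U_{\tau_W}/V_{\tau_W}\to\kappa$.*

*Proof.* Until the first conflict, $g^u=\kappa g^v$, and Adam with $\delta=0$ is invariant to this scaling. Hence $u_t=v_t$ for $t\le\tau_1$.

Put $\underline u=N/\Lambda^3$. Let $S$ be the first $t\ge\tau_1$ at which

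$$V_t\ge U_t,\qquad\text{or}\quad u_t<\underline u,\qquad\text{or}\quad t=\tau_{\lceil2N\rceil}.$$

By (G1), $S\le CG^2$. Updates are bounded, so up to time $S$ the weights are $O(G^2)$ and the gradients are at most $G^C$.

For $\tau_1\le t<S$ we have $\sigma(-m_t)\le e^{-\underline u}$, which is smaller than every power of $1/G$. We also have $\sigma(U_t-V_t)\ge1/2$. By (G4), conflict steps therefore satisfy $g^u_t<0<g^v_t$ and $|g^w_t|\ge G^{-C}$. With $R_t=v_t/u_t$, every step $t<S$ satisfies

$$\phi_t:=\kappa g^v_t/|g^u_t|=R_t^{L-1}\big(1+O(1/G)\big).\tag{10}$$

Split update $t<S$ into the terms $I_{j,t}$ with $j$ clean and those with $j$ a conflict step:

$$u_{t+1}=u_t+a^u_t-y^u_t,\qquad v_{t+1}=v_t+a^v_t+y^v_t,\qquad a^w_t,\,y^w_t\ge0.$$

By (7),

$$\sum_{s\le i<t}y^w_i\le C\big(n(t)-n(s)+1\big).\tag{11}$$

The definition of $I_{j,t}$ also gives

$$a^v_t=a^u_t\cdot\frac{\text{a weighted mean of }\phi_j\text{ over clean }j\le t}{\text{a weighted root mean square of }\phi_j\text{ over }j\le t}.\tag{12}$$

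The weights are $\beta_1^{t-j}g^u_j$ in the numerator and $\beta_2^{t-j}(g^u_j)^2$ in the denominator. If the numerator's weights all vanish, then $a_t^u=a_t^v=0$.

**Step 1: Almost every conflict moves each weight by $k$.** We claim that, uniformly for $t\le S$,

$$\sum_{i<t}y^w_i=k\,n(t)+o(N).\tag{13}$$

Each conflict contributes at most $(1+o(1))k$, by (7) and $\tau_1\to\infty$.

Now take $n\ge2$ with $d_n,d_{n+1}\ge\Lambda^2$ and $\tau_{n+1}\le t$. For $\tau_n\le i\le\tau_n+\Lambda$, step $\tau_n$ contributes at least $G^{-C}$ to $\nu_i$. Steps up to $\tau_{n-1}$ contribute at most $G^C\beta_2^{\Lambda^2}$, and later clean steps contribute at most $G^Ce^{-\underline u}$. So $g_{\tau_n}$ is dominant. By (G3), this covers all but $o(N)$ conflicts, which proves (13).

**Step 2: A long gap forces growth.** We claim that whenever $\tau_n\le S$,

$$\gamma d_n\le m_{\tau_n}+C\,(v_{\tau_n}-v_{\tau_{n-1}})+C\Lambda,\tag{14}$$

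where $v_{\tau_0}$ means $v_1$. Set $t_0=\tau_{n-1}+\lceil C_1\Lambda\rceil$ and $t_1=\tau_n-1$. The claim is trivial unless $t_0<t_1$.

For $C_1$ large, (7) gives $y^u_t\le G^{-2L}$ on $[t_0,t_1]$. Hence $m_{t+1}\ge m_t-1$ there. Since $v_{t+1}/v_t\le C$, it follows that $g^v_t\le Cg^v_{t-1}$ for $t_0<t\le t_1$. For the coordinate $v$ this gives $\omega_t^2\le1-c$.

Now use the identity $\nu_t(1-\omega_t^2)=\beta_2\nu_{t-1}$ and the bound $v_{t+1}-v_t\ge I_{t,t}\ge c\,\omega_t$. They give

$$\log\nu^v_t-\log\nu^v_{t-1}=-2\gamma-\log(1-\omega_t^2)\le-2\gamma+C(v_{t+1}-v_t).$$

Sum over $t_0<t\le t_1$. At the start, $\log\nu^v_{t_0}\le C\Lambda$. At the end, $\nu^v_{t_1}\ge(1-\beta_2)(g^v_{t_1})^2\ge ce^{-2m_{\tau_n}}$. This proves (14).

Applying (14) to the first gap, where $u=v$, gives

$$u_{\tau_1}\ge cN\Lambda^{-2/L}\ge2\underline u.\tag{15}$$

**Step 3: The margin cannot exceed $(1+o(1))M$.** Let $j<S$ be clean. Within the preceding $(1+\xi)G$ steps there is a gradient of size at least $G^{-C}$, from the latest conflict or from step 1. Thus

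$$\omega^w_j\le G^Ce^{(1+\xi)M-m_j}.$$

Choose $M'=(1+\xi)M+C_2\Lambda$ so that $\omega^w_j\le G^{-2}$ whenever $m_j>M'$.

Suppose $t<S$ and $m_t>M'$. Let $s<t$ be the last time with $m_s\le M'$. By (7) and $S\le CG^2$, we have $\sum_{s\le i<t}a^w_i\le C$. Let $z$ be the smaller of the two sums $\sum_{s\le i<t}y^w_i$. By (13) these sums differ by $o(N)$, so

$$u_t+z\le u_s+C,\qquad 0<v_t-z\le v_s+o(N).$$

Because $U_t>V_t$ and $\kappa>1$, we have $\kappa u_t^{L-1}\ge v_t^{L-1}$. The function $x\mapsto\kappa(u_t+x)^L+(v_t-x)^L$ is therefore nondecreasing on $[0,z]$. Since $u_s,v_s=O(N)$,

$$m_t\le\kappa(u_s+C)^L+(v_s+o(N))^L\le(1+o(1))M.$$

One more bounded update extends this to $t=S$. In particular $u_t,v_t=O(N)$ for $t\le S$, and (11) gives

$$\sum_{i<S}a^u_i=O(N).\tag{16}$$

**Step 4: The weights stay nearly equal through $W$ conflicts.** Consider $\tau_1\le t\le\min\{S,\tau_W\}$. By (11) and (15), $u_t\ge2\underline u-CW\ge\underline u$.

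Let $Z_t=1/G+\max_{j\le t}|R_j-1|$, so that $Z_{\tau_1}=1/G$. While $Z_t\le1/2$, equations (10) and (12) give $|a^v_t-a^u_t|\le CZ_ta^u_t$. Using $u_t\le u_{t+1}+y^u_t$, we obtain

$$Z_{t+1}\le Z_t\Big(1+C\frac{a^u_t}{u_{t+1}}\Big)+\frac{2(y^u_t+y^v_t)}{\underline u}.$$

The inequality $1-1/x\le\log x$ and Step 3 give

$$\sum_t\frac{a^u_t}{u_{t+1}}\le\sum_t\log\frac{u_{t+1}}{u_t}+\frac{CW}{\underline u}=O(\log\Lambda).$$

Iterating the recursion yields $Z_t\le\Lambda^C(1/G+W/\underline u)=o(1)$, because $W/\underline u\le2\Lambda^3e^{-\sqrt\Lambda}$. So the condition $Z_t\le1/2$ persists and $R_t=1+o(1)$. As $\kappa>1$, no stopping condition holds on this interval. Hence $S>\tau_W$.

**Step 5: The margin then stays at $(1+o(1))M$.** Let $\tau_W\le t\le S$. By (G2), the last $W$ completed gaps include at least $\Lambda$ of length at least $(1-\xi)G$. Since $v$ is nondecreasing and $O(N)$, it grows by $O(N/\Lambda)=o(M)$ during one of them. By (14), the margin at the end of that gap is at least $(1-o(1))M$.

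Between then and time $t$, $v$ has not decreased, and $u$ has decreased by at most $CW=o(N)$. Together with Step 3, this gives

$$m_t=(1+o(1))M\qquad(\tau_W\le t\le S).\tag{17}$$

Step 4 now gives $v_t\ge v_{\tau_W}\ge cN$. Since $U>V$ before $S$ and updates are bounded, we also have $u_t\ge cN$. The stopping condition $u_t<\underline u$ therefore never occurs.

**Step 6: Clean gradients barely change $v-u$.** Fix $t\in[\tau_W,S)$. Call $j\le t$ *recent* if $n(t)-n(j)\le W$.

For recent $j\ge\tau_W$ we have $u_t\ge u_j-o(N)$, $v_t\ge v_j$ and $m_t-m_j=o(M)$. Both weights are of order $N$, so each changes by $o(N)$ between $j$ and $t$. Thus $R_j=(1+o(1))R_t$. Step 4 extends this to recent $j<\tau_W$, by comparison with $R_{\tau_W}$.

Every non-recent step precedes the latest conflict by at least $W$ steps. Together, such steps make up at most a fraction $G^C\beta_2^W=o(1)$ of $\nu^w_t$. By (7), they contribute $O(b^W)$ to $a^w_t$. Applying (10) and the computation behind (12) to the recent terms gives

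$$a^v_t=(1+o(1))\,a^u_t+O(b^W).$$

Sum over $t$, using (16) and $G^2b^W=o(1)$. With Step 4 and (13), this gives

$$v_t-u_t=2k\,n(t)+o(N)\qquad(\tau_W\le t\le S).\tag{18}$$

**Step 7: Locating the crossover.** The definition of $A$ says that

$$2kN=(M/2)^{1/L}-(M/(2\kappa))^{1/L}.$$

Under (17), $U_t>V_t$ implies $v_t-u_t\le2kN+o(N)$, and $V_t\ge U_t$ implies $v_t-u_t\ge2kN-o(N)$.

The first implication at $t=S-1$, with (18), gives $n(S)\le N+o(N)$. So $S$ occurs before conflict $\lceil2N\rceil$, and hence $S=T$. The second implication then gives $n(T)\ge N-o(N)$. The remaining claims are (17) and Step 4. □

### B.3 Sampling Schemes

**Corollary 1** (Escape times). *Let $\delta=0$ and $u_1=v_1$. For each scheme in Table 1, the ratio of $T$ to the stated expression tends to one in probability as $q\to0$.*

*Proof.* **Cyclic order.** All gaps equal $G=1/q$, so (G1)–(G4) hold and $T=(1+o(1))N/q$.

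**Reshuffling.** Let $X_n$ be the position of the conflict in epoch $n$. These positions are independent and uniform on $\{1,\dots,1/q\}$. We have $d_1=X_1$ and $d_n=1/q+X_n-X_{n-1}\le2/q=G$.

The first gap is below $G/\Lambda^2$ with probability $O(\Lambda^{-2})$, which gives (G1). Each later gap is at least $(1-\xi)G$ with probability at least $c\xi^2$, and alternate gaps are independent. A Chernoff bound and a union bound give (G2). Each gap is below $\Lambda^2$ with probability at most $q\Lambda^2$, so Markov's inequality gives (G3). Condition (G4) is trivial. Since $\tau_n=n/q+O(1/q)$, the claim follows.

**Independent batches.** Put $\lambda=-B\log(1-q)=(1+o(1))qB$ and $G=\log(1/\lambda)/(L\lambda)$. The gaps are independent and geometric, with $\Pr(d>x)\asymp e^{-\lambda x}$ and $\Pr(d<x)\le\lambda x$. Also

$$\log N=\lambda G+O(\log\Lambda),\qquad \xi\lambda G=(1+o(1))\Lambda^{3/4}/L.$$

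The expected number of gaps above $(1+\xi)G$ among the first $\lceil2N\rceil$ is at most $\Lambda^Ce^{-\xi\lambda G}\to0$. Moreover $\Pr(d_1<G/\Lambda^2)=O(1/\Lambda)$. This gives (G1).

Among $W$ consecutive gaps, the expected number of length at least $(1-\xi)G$ is at least $\Lambda^{-C}e^{\xi\lambda G-\sqrt\Lambda}\ge\Lambda^2$. By a Chernoff bound, fewer than $\Lambda$ occur with probability at most $e^{-\Lambda^2/8}$. A union bound gives (G2).

Markov's inequality gives (G3). Condition (G4) holds because $p_t\ge q^\theta$ on conflict steps and $G\ge q^{-(1-\theta)}$ for small $q$. Finally, Chebyshev's inequality gives $\tau_n=(1+o(1))n/\lambda$ in probability as $n\to\infty$. Hence $T=(1+o(1))N/\lambda$. □

### B.4 Rare Groups

**Theorem 2** (Threshold at fixed conflict frequency). *Consider the model of Section 4.2 with fixed $q\in(0,1/2)$ and $U_1>V_1$. Run Adam under (8), and let $K\to\infty$.*

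*(a) Suppose $\kappa(2\rho-1)^L>1$. For every $\zeta>0$ and every sufficiently small fixed $\eta$, there are constants $c,C>0$ such that, for all large $K$,*

$$\Pr\big(cK^{1/L}\le\pi T\le CK^{1/L}\big)\ge1-\zeta.$$

*(b) If $\kappa(2\rho-1)^L<1$, then $\pi T$ is bounded in probability.*

*For SGD with $L\le2$ and $\eta\kappa<1$, $\pi T$ is bounded in probability in both cases.*

*Proof.* SGD ignores steps that are not visits, so the number of visits until escape has a law independent of $\pi$. It is finite almost surely, by the counting argument in Proposition 1. This proves the last claim.

For Adam, put $r=\kappa^{1/L}$ and $H=ru-v$. By (8), $T$ is the first time that $H\le0$. Let $s_l=1$ if visit $l$ is aligned and $s_l=-1$ otherwise. Visit $n$ occurs at time $(1+o(1))n/\pi$ in probability as $n\to\infty$, so it suffices to count visits.

With probability tending to one, the first visit comes after step $\pi^{-1/2}$. Then each visit displaces each weight by at most $(1+o(1))k$. Before $T$ and within the first $O(K^{1/L})$ visits, the weights lie between $c$ and $CK^{1/L}$. In this range all gradients are at most $CK$, aligned gradients are at least $ce^{-m}$, and conflict gradients are at least $c$ in size.

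Fix a small $h>0$. Call a wait between visits *short* if it is less than $h/\pi$, which has probability at most $h$. Call a visit *isolated* if the waits before and after it are not short. At an isolated visit, earlier gradients contribute at most $CKe^{-\gamma hK}$ to $\sqrt\nu$, and $\delta\le e^{-K}$. Its gradient is therefore dominant, with $J=\lfloor\sqrt K\rfloor$, provided that

$$m\le\tfrac12\min\{\gamma h,1\}\,K.$$

This condition holds during the first $c_1K^{1/L}$ visits for a small constant $c_1$.

**Lower bound in (a).** Let $n\le c_1K^{1/L}$. Each short wait spoils the isolation of at most two visits, and the latest visit may not yet have had its full effect. So, for large $K$, at any time $t\le T$ by which exactly $n$ visits have been processed,

$$H_t\ge H_1-rk+k\sum_{l\le n}\big(rs_l-1-2r\,\mathbf 1[\text{wait }l\text{ is short}]-h\big).$$

The summands are independent, identically distributed and bounded. Their mean is at least $r(2\rho-1)-1-(2r+1)h$, which is positive for small $h$.

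By Hoeffding's lemma and the maximal inequality for nonnegative supermartingales, some partial sum is at most $-x$ with probability at most $e^{-c'x}$. Here $c'>0$ does not depend on $\eta$ or $K$. Take $x=H_1/k-r$, which tends to infinity as $\eta\to0$. For small $\eta$, escape within $c_1K^{1/L}$ visits then has probability at most $\zeta/2$.

**Upper bound in (a).** With probability tending to one, the first $n$ visits contain at least $qn/2$ conflicts for every $n\ge K^{1/L}$. By (9), $v\ge c_0qn/2$ after $n$ such visits, if escape has not occurred.

Let $n_i=\lceil A_iK^{1/L}\rceil$ for large constants $A_1<A_2$, and suppose there is no escape through visit $n_2$. After visit $n_1$ we have $m\ge A'K$, where $A'=(c_0qA_1/2)^L\ge2$. Aligned gradients are then at most $CKe^{-A'K}$.

If $K=\log(1/\delta)$, every such gradient has $\omega=o(1)$.

If $K=1/\pi$, let $\Delta$ be the time since the latest conflict. Then $\omega\le CKe^{\gamma\Delta-A'K}$, which is $o(1)$ unless $\Delta>A'K/(2\gamma)$. At a given visit, $\Delta$ is stochastically dominated by a geometric variable with parameter $\pi q$. The exception therefore has probability at most $2e^{-qA'/(2\gamma)}$. By Markov's inequality, with probability at least $1-\zeta/4$, it occurs at no more than $(8/\zeta)e^{-qA'/(2\gamma)}n_2$ visits.

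In either case, after visit $n_2$,

$$u\le u_1+2k\Big(n_1+\tfrac8\zeta e^{-qA'/(2\gamma)}n_2\Big)+o(n_2),\qquad v\ge c_0qn_2/2.$$

Choosing first $A_1$ and then $A_2$ large gives $ru<v$, a contradiction.

**Part (b).** Fix $n$. The first $n$ visits are all isolated with probability at least $1-(n+1)h$. If they are, and escape has not occurred, then just before the next visit

$$H=H_1+k\sum_{l\le n}(rs_l-1)+o(1).$$

The summands have mean $r(2\rho-1)-1<0$. Choosing $n$ large and then $h$ small, we find that escape occurs before visit $n+1$ with probability arbitrarily close to one. □
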